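# Approximate Bayesian Computation via Classification without the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian Computation (ABC) via classification replaces an intractable likelihood with the output of a trained discriminator. Existing theory requires the discriminator to converge to the oracle, which a small network cannot do when the likelihood ratio is hard to compute. We remove this requirement for i.i.d. data and a parameter of fixed dimension, training the discriminators jointly on simulations by size-penalized cross-entropy. We assume that polynomial-size tests are locally no more powerful than in some Gaussian shift, as in any locally asymptotically normal model, and that some polynomial-size estimator is root-$n$ consistent with moderate tails. For every large enough polynomial budget, the exponentially weighted posterior then obeys a Bernstein–von Mises theorem with correct frequentist coverage. Its precision is also an efficiency bound: the convolution and minimax theorems hold with it for all estimators of smaller size. As the budget grows, the precision converges, along a subsequence if necessary, to a *feasible Fisher information*. This matrix is the curvature of the best real-versus-fake cross-entropy attainable at polynomial size. If one-way functions exist, it can be an arbitrarily small fraction of the Fisher information.

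## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be independent draws from a member $P_{\theta_0}$ of a family $\{P_\theta:\theta\in\Theta\subset\mathbb R^d\}$. The family can be simulated, but its densities $p_\theta$ cannot be evaluated, so the posterior
$$\pi_n(\theta\mid\mathbf X)\propto\pi(\theta)\prod_{i=1}^np_\theta(X_i)$$
is unavailable. Wang, Kaji and Ročková (2022), hereafter WKR, approximate it by classification, building on Gutmann et al. (2018) and Kaji and Ročková (2023). They train a discriminator to separate real from simulated observations and turn its logits into an estimate $\hat K$ of the Kullback–Leibler (KL) divergence. They then either threshold $\hat K$ or weight $\theta$ by $\exp(-n\hat K)$.

Their guarantees depend on the rate at which the discriminator approaches the oracle $p_{\theta_0}/(p_{\theta_0}+p_\theta)$. But a small network that is close to the oracle is a fast algorithm for the likelihood ratio. The theory therefore excludes the models in which that ratio is really hard to compute. For such models two questions remain. Are the credible sets valid? Could another practical method, perhaps one that processes the whole dataset at once, do better? The Fisher information cannot answer the second question, because no practical method need attain it.

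We answer both questions for a version of the algorithm whose discriminators are trained jointly on simulations. Cost is measured by circuit size. We need a local regularity condition (Assumption 2) and the existence of one polynomial-size root-$n$ estimator with moderate tails (Assumption 3). We prove the following.

1. The classifier's likelihood is locally asymptotically normal (LAN) and satisfies the information identity. The posterior is asymptotically Gaussian and its credible intervals have correct coverage (Theorems 4 and 5). Nothing is assumed about the classifier's distance to the oracle or its smoothness in $\theta$.
2. The Hájek–Le Cam convolution and minimax theorems hold for estimators within the budget, with the posterior precision in place of the Fisher information (Theorem 6).
3. Over all polynomial budgets, a single matrix $I_*$ is the sharp efficiency bound, after passing to a subsequence if necessary. It is determined by how well one real observation can be told from one fake observation (Theorem 7).

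The reason is a rigidity phenomenon. A part of the information in a Gaussian experiment need not be Gaussian, as the sign of a normal variable shows. The part captured by a well-trained classifier, however, is again an i.i.d. experiment, so its limit is infinitely divisible. An infinitely divisible experiment that is less informative than a Gaussian shift must itself be a Gaussian shift.

Earlier efficiency results in ABC are relative to given summaries (Frazier et al., 2018; Li and Fearnhead, 2018), or rely on consistent estimation of a density or a discriminator (Frazier, 2020; Kaji et al., 2023). Recent guarantees for discrepancies and learned summaries (Legramanti et al., 2025; Li and Tang, 2026) concern particular procedures. Work on computational limits mostly treats rates in specific problems (Berthet and Rigollet, 2013), although Moitra and Wein (2023) obtain exact error probabilities for one testing problem under a conjecture.

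The closest work concerns two simple hypotheses. Marcussen et al. (2025) and Dwork and Tankala (2025) characterize efficient testing from many samples through indistinguishable proxy distributions. Our Section 3.1 adapts ideas from that literature. Improving a predictor with any test that detects its error is due to Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Tests that see the predictor and many samples appear in Dwork et al. (2021), and the size penalty comes from Błasiok et al. (2024). The rigidity step is in the spirit of Le Cam and Yang (1988), who showed that LAN survives when each observation is degraded. Here competitors may process the observations jointly, and the true model need not be LAN. To our knowledge, no general convolution or Bernstein–von Mises theorem under a computational budget was known.

Section 2 describes the algorithm and Section 3 states the results. Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

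*Notation.* We write $Pf=\int f\,dP$, $\mathbb P_n$ for the empirical measure of $\mathbf X$, $\Rightarrow$ for weak convergence and $\Phi$ for the standard normal distribution function. The order on symmetric matrices is $\preceq$, and $e_1,\dots,e_d$ is the standard basis. Limits are taken as $n\to\infty$ unless stated otherwise.

## 2 ABC without an Oracle Discriminator

Let $\Theta=[0,1]^d$ with $d$ fixed and $\theta_0$ interior. The prior density $\pi$ is continuous and positive at $\theta_0$. Each observation is a string of $n^{O(1)}$ bits. The model may change with $n$, so that computation can remain a constraint in the limit. We suppress this dependence.

### 2.1 Computational Budgets

We use Boolean circuits of fan-in two. Tests, statistics and estimators may also toss fair coins.

- A test has *size* $s$ if it is computed with at most $s$ gates.
- A real statistic $V$ has size $s$ if every test $\mathbb I\{V\le t\}$ does.
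- An estimator has size $s$ if it is written in binary with at most $s$ bits and computed with at most $s$ gates.

A sequence of such objects is *feasible* if its size is $n^{O(1)}$. Circuits may depend on the model in any way. Feasible procedures thus include all polynomial-time algorithms, and all polynomial-size networks of finite precision, however expensive their training.

### 2.2 Estimating the KL Divergence with One Classifier

Divide $\Theta$ into $M=n^d$ cubical cells of side $1/n$ with centres $\theta_1,\dots,\theta_M$. Let $j(\theta)$ be the cell of $\theta$, and put $P_j=P_{\theta_j}$ and $\mu=M^{-1}\sum_jP_j$. Set
$$\epsilon=n^{-d},\qquad \tau=\frac{\epsilon^2}{64nM},$$
and let $B$ be the least power of two with $B\ge3M/\tau$.

A *classifier* is a deterministic circuit that maps one observation $x$ to scores $a_1(x),\dots,a_M(x)\in\{1,\dots,B\}$. Its class probabilities are $D_j=a_j/\sum_ka_k$, and its objective is
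$$\mathbb M(D)=\frac1M\sum_{j=1}^MP_j\log D_j .$$
The *budget* is $s=n^c$ with $c\ge c_0$. Here $c_0$ depends only on $d$ and is large enough for the arithmetic in the proofs. The absolute constant $C_0$ is that of Lemma 1.

> **Algorithm 1: KL-ABC with a jointly trained classifier**
>
> 1. Simulate $m$ observations from each $P_j$, and let $\mathbb M_m$ be the empirical version of $\mathbb M$.
> 2. Choose a classifier $D$ that maximizes $\mathbb M_m(D)-\tau\,\mathrm{size}(D)/(C_0ns)$.
> 3. Let $\hat z_j$ be the average of $D_j$ over $m$ fresh draws from $\mu$, rounded to $O(\log n)$ bits.
> 4. Put $\hat L_j=\prod_{i=1}^n\{D_j(X_i)/\hat z_j\}$ and $\hat K_j=n^{-1}\max_k\log(\hat L_k/\hat L_j)$.
> 5. Return the posterior $\hat\Pi(\cdot\mid\mathbf X)$ with density proportional to $\pi(\theta)\exp(-n\hat K_{j(\theta)})$.

If $\hat k$ maximizes $\hat L_k$, then $\hat K_j=\mathbb P_n\log\{\hat D/(1-\hat D)\}$ for the binary discriminator $\hat D$ with odds $(D_{\hat k}/\hat z_{\hat k})/(D_j/\hat z_j)$. Steps 4 and 5 are therefore the estimator and the exponential kernel of WKR. The training differs from theirs. As in Cranmer et al. (2015) and Thomas et al. (2022), it uses only simulations, so the classifier may be far too large to fit on $n$ real observations.

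### 2.3 The Surrogate Model

Every classifier defines an i.i.d. *surrogate model*
$$dQ_j=q_j\,d\mu,\qquad q_j=D_j/z_j,\qquad z_j=\mu D_j .$$
Up to the error in $\hat z_j$, Algorithm 1 is exact Bayesian inference in this model. The surrogate can be far from the truth. We will only need the two to agree on certain statistics.

**Definition.** A statistic $V$ is *matched* if
$$\max_j\sup_t\big|P_j^n(V\le t)-Q_j^n(V\le t)\big|\le\epsilon .$$
The *self-checks* of a classifier are:

- the products of at most $d+1$ factors $(\hat L_j/\hat L_k)^b$, with arbitrary cells $j,k$ and exponent $b\in\{1,\dots,n\}$ in each factor;
- the sums $\sum_{j\in W}\hat L_j/\hat L_k$, where $W$ is a box of cells or the complement of one.

From now on a test may read the scores $a_j(X_i)$ free of charge. When the classifier is feasible, this does not change which tests are feasible. There are $n^{O(1)}$ self-checks. Each is a ratio of integers with $n^{O(1)}$ bits and has size $n^{c_0}$.

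## 3 Frequentist Analysis of the Classifier Posterior

We first show that training forces matching. We then derive the limit of the classifier's likelihood, the shape of the posterior, and its efficiency.

### 3.1 Control of the Matching Errors

This subsection makes no assumption on the model. The distance to the oracle is replaced by the gain available from a modest enlargement of the classifier.

**Lemma 1 (Matching Error).** *There is an absolute constant $C_0$ with the following property. Let $D$ be any classifier, and let $\delta^2$ be the largest increase in $\mathbb M$ obtainable by appending at most $C_0ns$ gates to it. Then every test $T$ of size $s$ satisfies*
$$\max_j|P_j^nT-Q_j^nT|\le\sqrt{2nM(\delta^2+\tau)} .$$

Unlike the distance to the oracle, $\delta$ can always be made small at polynomial cost.

**Theorem 2 (Training).**

*(a) For a suitable $m=n^{O(1)}$, the following holds with probability at least $1-n^{-2}$. The classifier of Algorithm 1 has size $C_0ns\log M/\tau$, it satisfies $\max_j|\log(\hat z_j/z_j)|\le n^{-2}$, and it matches every statistic of size $s$.*

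*(b) Suppose we are given a list of $n^{O(1)}$ rational-valued statistics, computed by a polynomial-time algorithm from the data, the scores and $\hat z$. There is a training algorithm that uses polynomial time and polynomially many simulations and, with probability at least $1-n^{-2}$, returns a feasible classifier and $\hat z$ that match the whole list and satisfy the same bound on $\hat z$.*

By the Borel–Cantelli lemma, either method almost surely produces classifiers with the following property, provided that the list in (b) contains the self-checks. We condition on the training and treat the classifiers as fixed.

**Assumption 1 (Training).** The classifiers are feasible. For large $n$, they match their self-checks and $\max_j|\log(\hat z_j/z_j)|\le n^{-2}$.

### 3.2 Limit of the Classifier Likelihood

We begin with arbitrary models, including those with parameter-dependent support such as the queueing model of WKR. An experiment is *infinitely divisible* if, for every $N$, it is equivalent to $N$ independent copies of some experiment.

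**Proposition 3.** *Use the classifiers of Theorem 2(a). Fix $k$, let $j_1,\dots,j_k$ be cells that may depend on $n$, and put $\hat w_r=\hat L_{j_r}/\sum_u\hat L_{j_u}$. Every subsequence has a further subsequence along which $\hat w\Rightarrow F_r$ under $P_{j_r}^n$ for each $r$, where $dF_r=w_r\,d(\sum_uF_u)$. The experiment $(F_1,\dots,F_k)$ is infinitely divisible. Along this subsequence, every limit of power vectors $(P^n_{j_r}T_n)_r$ of tests of size $s$ is the power vector of a test in this experiment.*

To identify the limit we need regularity. Put $j_h=j(\theta_0+h/\sqrt n)$ and
$$\mathbf P_h=P^n_{\theta_0+h/\sqrt n},\qquad \mathbf Q_h=Q^n_{j_h},\qquad \Lambda_n(h)=\log(\hat L_{j_h}/\hat L_{j_0}).$$

**Assumption 2 (Regularity).** There is a matrix $I\succeq0$ such that every feasible sequence of tests $T_n$ has two properties.

(i) If $h_n\to h$, then $\mathbf P_{h_n}T_n-\mathbf P_hT_n\to0$.

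(ii) If $\mathbf P_hT_n\to\beta(h)$ along a subsequence for all $h$ in a finite set, then $\beta$ agrees on that set with the power of a test in the experiment $\{N(Ih,I)\}$.

This holds whenever the model is LAN with information $I$ along all sequences $h_n\to h$, by Le Cam's third lemma. It also holds for any model that feasible tests cannot tell from such a model. The true likelihood may then be discontinuous in $\theta$ (Example 2).

Define a finite-difference information matrix and a score for the surrogate by
$$(J_n)_{ik}=4n\int\big(\sqrt{q_{j_{e_i}}}-\sqrt{q_{j_0}}\big)\big(\sqrt{q_{j_{e_k}}}-\sqrt{q_{j_0}}\big)\,d\mu,\qquad (\Delta_n)_i=\Lambda_n(e_i)+\tfrac12(J_n)_{ii}.$$

**Theorem 4 (Local Asymptotic Normality).** *Under Assumptions 1 and 2, $J_n$ is bounded and its limit points satisfy $J\preceq I$. For all $g,h\in\mathbb R^d$, under both $\mathbf P_g$ and $\mathbf Q_g$,*
$$\Lambda_n(h)=h'\Delta_n-\tfrac12h'J_nh+o_P(1),$$
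*and $\Delta_n\Rightarrow N(Jg,J)$ along every subsequence on which $J_n\to J$.*

WKR assume an expansion of this kind for their tilted likelihood. Here it is a conclusion. Moreover, the same matrix gives the curvature and the variance of the score. Misspecified likelihoods generally lack this property (Kleijn and van der Vaart, 2012).

### 3.3 Shape of the Limiting Posterior

The mass far from $\theta_0$ is controlled by an identification condition.

**Assumption 3 (Identification).** There are a feasible estimator $\tilde\theta_n$ and constants $C$ and $\kappa>d$ such that, for all $n$ and $r\ge1$,
$$\sup_{\theta\in\Theta}P_\theta^n\big(\sqrt n\|\tilde\theta_n-\theta\|_\infty>r\big)\le Cr^{-\kappa}.$$

By Hoeffding's inequality, moment matching on the grid provides such an estimator if some fixed number of bounded feasible summaries have a mean that is bi-Lipschitz in $\theta$, uniformly in $n$. Algorithm 1 need not know $\tilde\theta_n$. It matches its coordinates automatically once $c$ is large enough.

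**Theorem 5 (Bernstein–von Mises).** *Let Assumptions 1–3 hold, and let the coordinates of $\tilde\theta_n$ be matched. Then every limit point of $J_n$ is positive definite. With $\theta_n^\circ=\theta_0+J_n^{-1}\Delta_n/\sqrt n$, we have under every $\mathbf P_g$*
$$\Big\|\hat\Pi(\cdot\mid\mathbf X)-N\big(\theta_n^\circ,(nJ_n)^{-1}\big)\Big\|_{TV}\to0\quad\text{in probability},$$
$$(nJ_n)^{1/2}\big(\theta_n^\circ-\theta_0-g/\sqrt n\big)\Rightarrow N(0,\mathrm{Id}).$$
*In particular, the coordinatewise posterior median equals $\theta_n^\circ+o_P(n^{-1/2})$, and equal-tailed credible intervals for $a'\theta$, $a\ne0$, have asymptotically exact coverage.*

### 3.4 Efficiency and the Feasible Fisher Information

The next result bounds the performance of competitors. They need not be additive, symmetric in the observations, or based on classification.

**Theorem 6 (Efficiency).** *Under the conditions of Theorem 5, let $\hat\theta_n$ be a feasible estimator such that, for each $a\in\mathbb Z^d$, the statistic $a'\hat\theta_n$ is matched for large $n$. For Algorithm 1 this covers every estimator of size $o(s)$. Suppose that*
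$$\sqrt n(\hat\theta_n-\theta_0)-h\Rightarrow\mathcal L_h\quad\text{under }\mathbf P_h\text{ for every }h,$$
*and let $J$ be any limit point of $J_n$. Then there is a randomized function $T$ of one draw from $N(h,J^{-1})$ such that $T-h\sim\mathcal L_h$ for all $h$. Consequently:*

*(a) if $\mathcal L_h=\mathcal L$ for all $h$, then $\mathcal L=N(0,J^{-1})*\nu$ for some probability measure $\nu$;*

*(b) $\sup_h\int\ell\,d\mathcal L_h\ge\int\ell\,dN(0,J^{-1})$ for every loss $\ell\ge0$ with convex, symmetric sublevel sets.*

By Theorem 5 the posterior median attains both bounds along any subsequence on which $J_n\to J$.

We now describe the bound without reference to the algorithm. Consider the population objective of WKR, shifted so that guessing scores zero:
$$G_n(h,s)=\max_D\Big\{P_{\theta_0}\log(2D)+P_{\theta_0+h/\sqrt n}\log\big(2(1-D)\big)\Big\}.$$
The maximum is over deterministic circuits of size $s$ that map one observation to $\{1,\dots,n^2-1\}/n^2$. We say that the *feasible Fisher information exists* if, for every $h$,
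$$\lim_{c\to\infty}\liminf_n4nG_n(h,n^c)=\lim_{c\to\infty}\limsup_n4nG_n(h,n^c).\tag{1}$$
Some such condition is needed because the model may vary arbitrarily with $n$.

**Theorem 7 (Feasible Fisher Information).** *Let Assumptions 2 and 3 hold. Let $J_{n,c}$ be the matrix $J_n$ for the classifier of Theorem 2(a) with budget $n^c$.*

*(a) There is $c'$, depending only on $c$ and $d$, such that for every $h$*
$$4nG_n(h,n^{c-2})-o(1)\le h'J_{n,c}h\le4nG_n(h,n^{c'})+o(1).$$

*(b) Every subsequence has a further subsequence along which (1) holds for all $h$.*

*(c) If (1) holds for all $h$, its common value is $h'I_*h$ for a matrix $0\prec I_*\preceq I$, and*
$$\lim_{c\to\infty}\limsup_n\|J_{n,c}-I_*\|=0 .$$
*The conclusions of Theorem 6 then hold with $I_*$ in place of $J$ for every feasible estimator that has limit laws $\mathcal L_h$.*

Thus $I_*^{-1}$ bounds all feasible estimators. The bound is sharp, since the posterior median under the uniform prior, rounded to the grid, is feasible and comes arbitrarily close to it.

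When the model does not change with $n$, no information is lost, however rough the likelihood is as a function of $x$.

**Corollary 8 (Fixed Models).** *Consider a fixed model on $\{0,1\}^{\mathbb N}$ that is differentiable in quadratic mean at $\theta_0$ with Fisher information $I$. Let the circuits read the first $p_n$ bits of each observation, where $p_n\to\infty$ and $p_n=n^{O(1)}$. Under Assumption 3, Algorithm 1 with large enough $c$ satisfies $J_n\to I$ and $\|\hat\Pi(\cdot\mid\mathbf X)-\pi_n(\cdot\mid\mathbf X)\|_{TV}\to0$ in $\mathbf P_0$-probability.*

**Remark 9 (Polynomial-Time Training).** We do not claim that Step 2 of Algorithm 1 can be carried out efficiently. Theorem 2(b) avoids it. List the self-checks and the statistics $a'\hat\theta$, where $a\in\mathbb Z^d$, $\|a\|_\infty\le n$, and $\hat\theta$ runs over the outputs of the first $n$ randomized Turing machines stopped after $n^c$ steps (malformed outputs count as zero). The resulting training takes polynomial time. If Assumption 2 holds and Assumption 3 holds with an estimator of running time $n^c$, then Theorem 5 applies, and Theorem 6 applies to every competitor of running time $n^c$.

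## 4 Examples

Assume that there are one-way functions secure against polynomial-size circuits. Then a polynomial-time generator stretches $n$ random bits to $2n$ bits that feasible tests distinguish from uniform with advantage $n^{-\omega(1)}$ (Håstad et al., 1999). Call its output *pseudorandom*. A uniform string falls in the range of the generator with probability at most $2^{-n}$. We take $d=1$ and $\theta_0=1/2$.

**Example 1 (A gap of any size).** Fix $\gamma\in(0,1)$. Let $X=(Y,W)$ have independent components, where $Y$ is Bernoulli with mean $\frac12+\gamma(\theta-\frac12)$, and $W$ is pseudorandom with probability $\theta$ and uniform otherwise. The two components of the law of $W$ are asymptotically singular, so the Fisher information tends to $4\gamma^2+4$. For fixed $\theta\ne\theta_0$, the oracle discriminator reveals whether $W$ is in the range of the generator. No feasible discriminator can converge to it.

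Replacing the $W_i$ one at a time by uniform strings changes the power of any feasible test by $o(1)$ in total. Hence Assumption 2 holds with $I=4\gamma^2$, and the mean of the $Y_i$ gives Assumption 3. Discriminators that read only $Y$ attain $4\gamma^2h^2$ in (1), so $I_*=4\gamma^2$. The classifier posterior is valid and optimal among feasible procedures, although it uses only the fraction $\gamma^2/(1+\gamma^2)$ of the Fisher information.

**Example 2 (An irregular likelihood).** Keep $Y$, and let $W$ consist of $n$ independent strings, the $i$-th being pseudorandom if the $i$-th binary digit of $\theta$ is one and uniform otherwise. A single observation determines $n$ digits of $\theta$ with probability at least $1-n2^{-n}$, so the model is not LAN. The argument above still applies, and again $I_*=4\gamma^2$.

**Example 3 (Independence is needed).** Drop $Y$ from Example 1, and append to the dataset one bit that says whether more than half of the $W_i$ were drawn as pseudorandom. With probability tending to one this bit is a function of the $W_i$, so the experiment is LAN with information $4$. Feasible tests can use only the extra bit, whose mean tends to $\Phi(2h)$. Their limit experiment is the sign of a normal variable, which is not a Gaussian shift.

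## 5 Discussion

Under the stated conditions, inference by classification does not need a consistent discriminator. A classifier that cannot be improved cheaply gives valid credible intervals and an efficient estimator. The curvature of the best feasible real-versus-fake objective plays the role of the Fisher information for all feasible procedures.

The results concern joint training on simulations, and we make no claim about discriminators trained separately against the observed data. The polynomial costs are large and their degree grows with $d$, so the algorithm shows what is attainable and is not tuned for practice. Growing parameter dimension and weakly dependent data remain open.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Fix $j$ and write $P=P_j$, $Q=Q_j$. Replacing $T$ by $1-T$ if necessary, let $0<\lambda\le P^nT-Q^nT$.

*Step 1: a function of one observation.* Draw $i$ uniformly from $\{1,\dots,n\}$ and $X_1,\dots,X_{i-1}$ from $P$. Independently for $r=1,\dots,n$, draw $Y^r_{i+1},\dots,Y^r_n$ from $Q$ and coins $\omega^r$ for $T$. Put
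$$f(x)=\frac1n\sum_{r=1}^n\exp\{\lambda T(X_{<i},x,Y^r_{>i};\omega^r)\}\in[1,e].$$
We claim that
$$\mathbb E\,[P\log f-\log Qf]\ge\lambda^2/(2n).\tag{2}$$

Let $\phi_i(x_1,\dots,x_i)$ be the mean of $e^{\lambda T}$ when the remaining observations are drawn from $Q$. Condition on $i$ and $X_{<i}$. Then $f(x)$ has mean $\phi_i(X_{<i},x)$ and variance at most $(e^\lambda-1)^2/(4n)\le3\lambda^2/(4n)$. The second derivative of $\log$ is at least $-1$ on $[1,\infty)$, so
$$\mathbb E\log f(x)\ge\log\phi_i(X_{<i},x)-3\lambda^2/(8n).$$
By Jensen's inequality, $\mathbb E\log Qf\le\log\phi_{i-1}(X_{<i})$. Averaging over $X_{<i}$ and $i$ gives a telescoping sum, so the left side of (2) is at least
$$n^{-1}\big(P^n\log\phi_n-\log\phi_0-3\lambda^2/8\big).$$
Jensen's inequality gives $P^n\log\phi_n\ge\lambda P^nT$, and Hoeffding's lemma gives $\log\phi_0\le\lambda Q^nT+\lambda^2/8$. This proves (2).

*Step 2: updating the classifier.* Let $\bar f=f/Qf$ and $Z=1+D_j(\bar f-1)$. Put $D'_j=D_j\bar f/Z$ and $D'_k=D_k/Z$ for $k\ne j$. Since $\mu Z=1+z_j(Q\bar f-1)=1$, we have $\mu\log Z\le0$. Hence
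$$\mathbb M(D')-\mathbb M(D)=M^{-1}P\log\bar f-\mu\log Z\ge M^{-1}(P\log f-\log Qf).\tag{3}$$

*Step 3: rounding.* The value $\bar f(x)$ depends only on how many of the $n$ copies of $T$ accept. Store its $n+1$ possible values to within a factor $e^{\pm1/B}$. This changes each $\log D'_k$ by at most $2/B$. Output the scores $\lceil BD'_k\rceil$. Their sum is at most $B+M$, which costs at most $M/B$ more. The total loss is at most $3M/B\le\tau$.

In each copy of $T$, the other observations, their scores and the coins are constants. The copies, the counter, the table and the arithmetic take $O(ns+M\log^2B)\le C_0ns$ gates. Some realization of $f$ attains the bound in (2), so $\delta^2\ge\lambda^2/(2nM)-\tau$. ∎

### A.2 Proof of Theorem 2

Every classifier has $D_j\ge1/(MB)$, and $MB=n^{O(1)}$. By Hoeffding's inequality, polynomially many simulations estimate $\mathbb M(D)$ and $\log z_j$ to any inverse polynomial accuracy, with exponentially small failure probability. This gives the bound on $\hat z$.

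(a) The constant classifier has no gates and objective $-\log M$, while $\mathbb M_m\le0$. The maximizer therefore has size at most $S=C_0ns\log M/\tau$. There are $\exp(n^{O(1)})$ classifiers of size $S+C_0ns$. For a suitable polynomial $m$, a union bound gives $|\mathbb M_m-\mathbb M|\le\tau$ for all of them with the required probability.

Appending $C_0ns$ gates to the maximizer raises $\mathbb M_m$ by at most $\tau$. Hence $\delta^2\le3\tau$, and the bound of Lemma 1 is at most $\sqrt{8nM\tau}\le\epsilon$.

(b) Start from the constant classifier and repeat the following round.

Compute $\hat z$. Estimate the distribution function of every listed statistic, under every $P_j^n$ and $Q_j^n$, uniformly to within $\epsilon/8$. The Dvoretzky–Kiefer–Wolfowitz inequality shows that polynomially many datasets suffice. To sample $Q_j$, draw $x$ from $\mu$ and accept it with probability $D_j(x)$. If all estimated differences are at most $3\epsilon/4$, stop. The list is then matched.

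Otherwise we have found $j$ and a threshold test whose true difference is at least $\lambda=\epsilon/2$. The variable inside the expectation in (2) is at most one and has mean at least $\epsilon^2/(8n)$. It is therefore at least $\epsilon^2/(16n)=4M\tau$ with probability at least $\epsilon^2/(16n)$.

Draw polynomially many functions $f$, estimate each $Qf$ accurately enough for Step 3 above, and form the updated classifiers. With overwhelming probability one of them gains at least $3\tau$, by (3). Estimate their objectives to within $\tau/2$ and keep the best. It gains at least $2\tau$.

Since $-\log M\le\mathbb M\le0$ throughout, there are at most $\log M/(2\tau)$ updates. The listed statistics read the existing scores, so each update appends a number of gates bounded by one fixed polynomial. A union bound over all Monte Carlo steps completes the proof. ∎

### A.3 Proof of Proposition 3

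Define $w$ like $\hat w$ but with $z$ in place of $\hat z$. Then $\hat w-w\to0$ uniformly. With $\bar Q=\sum_rQ^n_{j_r}$ we have $dQ^n_{j_r}=w_r\,d\bar Q$. Along a subsequence the law of $w$ under $\bar Q$ converges to a finite measure $F$ on the simplex. Its law under $Q^n_{j_r}$ then converges to $dF_r=w_r\,dF$. The events $\{\hat w\le t\}$, $t\in\mathbb R^k$, have size $s$ for large $n$, so the same limit holds under $P^n_{j_r}$.

For tests $T_n$ of size $s$, take a joint limit $(w,T)$ under $\bar Q$ and put $\varphi(w)=\mathbb E(T\mid w)$. Then $\lim P^n_{j_r}T_n=\lim Q^n_{j_r}T_n=F_r\varphi$.

For probability vectors $\alpha$, the Hellinger transforms $H_n(\alpha)=\int\prod_rw_r^{\alpha_r}d\bar Q$ converge to the transform $H(\alpha)$ of $(F_r)$. The surrogate experiment with $\lfloor n/N\rfloor$ observations has transform $H_n^{\lfloor n/N\rfloor/n}$. By the same compactness argument it has a limit, whose transform is $H^{1/N}$. Hellinger transforms multiply under independent products and determine an experiment up to equivalence (Le Cam and Yang, 2000, Chapter 3). This gives infinite divisibility. ∎

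### A.4 Proof of Theorem 4

The cells have side $1/n$, so $\sqrt n(\theta_{j_h}-\theta_0)\to h$. By Assumption 2(i), every feasible matched statistic $V_n$ satisfies
$$\sup_t|\mathbf P_h(V_n\le t)-\mathbf Q_h(V_n\le t)|\to0.\tag{4}$$
Also, $\Lambda_n(h)$ is a sum of $n$ i.i.d. terms and differs from $\log(d\mathbf Q_h/d\mathbf Q_0)$ by a constant of size at most $2/n$.

Put $\Psi(v)=2\Phi(\sqrt v/2)-1$. This strictly increasing function is the limiting total variation distance between two sequences of measures whose log-likelihood ratio tends to $N(-v/2,v)$.

Let $\beta$ be a power function in $\{N(Ih,I)\}$, and let $\rho^2=(g-h)'I(g-h)$. For $0<\alpha<1$,
$$\beta(h)\le\beta(g)^{1-\alpha}e^{(1-\alpha)\rho^2/(2\alpha)},\tag{5}$$
$$\beta\big(\tfrac{g+h}2\big)^2\le\beta(g)\beta(h)e^{\rho^2/4},\tag{6}$$
$$|\beta(h)-\beta(g)|\le\Psi(\rho^2).\tag{7}$$
Here (5) is Hölder's inequality and (7) is the total variation bound. Inequality (6) is Cauchy–Schwarz, because the squared density at the midpoint is $e^{\rho^2/4}$ times the product of the densities at $g$ and $h$.

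**Lemma 10.** *Under Assumption 2, let $\sigma^2=1+\rho^2$ and $t\ge2\sigma^2$. If feasible events $A_n$ satisfy $\mathbf P_g(A_n)\le e^{-t}\mathbf P_h(A_n)+o(1)$, then both probabilities have upper limit at most $e^{-t^2/(4\sigma^2)}$.*

*Proof.* Take limits $\beta(g),\beta(h)$ along a subsequence. Insert $\beta(g)\le e^{-t}\beta(h)$ into (5) with $\alpha=\sigma^2/t\le1/2$. This gives $\beta(h)\le\exp\{-(1-\alpha)t/(2\alpha)\}\le e^{-t^2/(4\sigma^2)}$. Finally, $\beta(g)\le\beta(h)$. ∎

*Step 1: the limit is Gaussian.* The event $A_n=\{\Lambda_n(h)>t\}$ satisfies $\mathbf Q_0(A_n)\le e^{-t+2/n}\mathbf Q_h(A_n)$. The event $\{\Lambda_n(h)<-t\}$ satisfies the same inequality with the measures exchanged. Both are threshold events of self-checks. By (4) and Lemma 10, under both $\mathbf Q_0$ and $\mathbf Q_h$,
$$\limsup_n\Pr(|\Lambda_n(h)|>t)\le2e^{-t^2/(4\sigma^2)}\quad\text{for large }t.\tag{8}$$
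Hence $\Lambda_n(h)$ is tight, $e^{\Lambda_n(h)}$ is uniformly integrable under $\mathbf Q_0$, and $\mathbf Q_h$ is contiguous to $\mathbf Q_0$.

Let $H$ be the rational span of $e_1,\dots,e_d$ and the two vectors named in the theorem. It is countable. Any subsequence therefore has a further one along which the finite-dimensional laws of $(\Lambda_n(h))_{h\in H}$ under $\mathbf Q_0$ converge to those of a process $\Lambda$. It suffices to prove the theorem along this subsequence.

A weak limit of sums of $n$ i.i.d. random vectors is infinitely divisible (Kallenberg, 2002, Theorem 15.12). An infinitely divisible law with nonzero Lévy measure has tails at least $\exp(-Ct\log t)$ for large $t$ (Sato, 1999, Theorem 26.1). By (8), $\Lambda$ is a Gaussian process. Since $\mathbb Ee^{\Lambda(h)}=1$, its mean is $-\frac12\operatorname{Var}\Lambda(h)$. Applying (4) and (7) to the test $\{\Lambda_n(h)>0\}$ gives
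$$\operatorname{Var}\Lambda(h)\le h'Ih.\tag{9}$$

*Step 2: the limit is linear.* For $g,h\in H$ let $k=(g+h)/2$ and $V=\Lambda(g)+\Lambda(h)-2\Lambda(k)$. Suppose that $v=\operatorname{Var}V>0$.

The corresponding statistic $V_n$ is the logarithm of a self-check. By Le Cam's third lemma and (4), $V_n\Rightarrow N(m_x,v)$ under $\mathbf P_x$, where $m_x=\mathbb EV+\operatorname{Cov}(V,\Lambda(x))$. Note that $m_g+m_h-2m_k=v$. The feasible test $\{V_n\le-t\}$ has limiting power $\beta_t(x)=\Phi(-(t+m_x)/\sqrt v)$. As $t\to\infty$,
$$\log\beta_t(x)=-\frac{(t+m_x)^2}{2v}-\log t+O(1),$$
and so
$$2\log\beta_t(k)-\log\beta_t(g)-\log\beta_t(h)=t+O(1).$$
This contradicts (6). Hence $v=0$.

The centred process $Z=\Lambda-\mathbb E\Lambda$ thus satisfies $Z(g)+Z(h)=2Z((g+h)/2)$ and $Z(0)=0$. It is additive, and therefore linear over $\mathbb Q$. By (9) it is continuous in mean square, so $Z(h)=\sum_ih_iZ(e_i)$ on $H$. Put $\Delta=(Z(e_i))_i$ and $J=\operatorname{Var}\Delta$. Then
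$$\Lambda(h)=h'\Delta-\tfrac12h'Jh,\qquad J\preceq I .$$

*Step 3: identifying $J$.* By uniform integrability,
$$\Big(\int\sqrt{q_{j_g}q_{j_h}}\,d\mu\Big)^n\to\mathbb Ee^{(\Lambda(g)+\Lambda(h))/2}=e^{-(g-h)'J(g-h)/8}.$$
Therefore $4n\int(\sqrt{q_{j_g}}-\sqrt{q_{j_h}})^2d\mu\to(g-h)'J(g-h)$, and polarization gives $J_n\to J$. The claims follow under $\mathbf Q_0$, and under $\mathbf Q_g$ by contiguity and the third lemma.

*Step 4: returning to the true model.* For large $n$, each fixed integer combination of $\Lambda_n(e_1),\dots,\Lambda_n(e_d),\Lambda_n(h)$ is the logarithm of a self-check. By (4) this vector is tight under $\mathbf P_g$, and on a dense set its characteristic function has the same limit as under $\mathbf Q_g$. The two limit laws coincide. ∎

### A.5 Proof of Theorem 5

It suffices to work along a subsequence with $J_n\to J$. Put $\ell_n(h)=e^{\Lambda_n(h)}$ on $H_n=\sqrt n(\Theta-\theta_0)$ and zero elsewhere. Put $\gamma_n(h)=\exp(h'\Delta_n-\frac12h'J_nh)$. For $r\ge4$, let $W_n$ be the union of the rescaled cells that meet $[-r,r]^d$.

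*Step 1: the tails.* Let $E_n=\{\sqrt n\|\tilde\theta_n-\theta_0\|_\infty\le r/2\}$. Apply Assumption 3 at the cell centres, and use matching one coordinate at a time. This gives
$$\mathbf Q_0(E_n^c)\le C'r^{-\kappa}+2d\epsilon,\qquad \mathbf Q_h(E_n)\le C'\|h\|_\infty^{-\kappa}+\epsilon\quad(h\in H_n,\ \|h\|_\infty>r).\tag{10}$$
For the second bound, use the half-line event in a coordinate where $|h_i|$ is largest.

If $Jh=0$ for some $h\neq0$, Theorem 4 gives $\|\mathbf Q_{th}-\mathbf Q_0\|_{TV}\to0$ for every $t$. This contradicts (10) for large $r$ and $t$. Hence $J\succ0$.

Let $U_n=\int_{H_n\setminus W_n}\ell_n\,dh$. The set $H_n$ has volume $n^{d/2}$, so
$$\mathbf Q_0[U_n\mathbb I_{E_n}]\le e^{2/n}\int_{H_n\setminus W_n}\mathbf Q_h(E_n)\,dh\le C''(r^{d-\kappa}+n^{d/2}\epsilon).$$
Thus $\lim_{r\to\infty}\limsup_n\mathbf Q_0(U_n>\eta)=0$ for every $\eta>0$. The same holds under $\mathbf Q_g$ by contiguity. It holds under $\mathbf P_g$ by (4), because $U_n$ is a multiple of a self-check.

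*Step 2: the centre.* By Theorem 4, $\ell_n(h)-\gamma_n(h)\to0$ in probability for each $h$. On $\{\|\Delta_n\|\le K\}$, the function $(\gamma_n-\ell_n)_+$ is uniformly bounded on $W_n$. Tightness of $\Delta_n$ and dominated convergence give
$$\int_{W_n}(\gamma_n-\ell_n)_+\,dh\to0\tag{11}$$
in probability, under both $\mathbf Q_g$ and $\mathbf P_g$.

Let $V_n=\int_{W_n}\ell_n$ and $V_n^0=\int_{W_n}\gamma_n$. By (11), every joint limit $(V,V^0)$ satisfies $V\ge V^0$. Under $\mathbf Q_0$, the mean of $V_n$ tends to $(2r)^d$. So $V_n$ is tight, and Fatou's lemma gives $\mathbb EV\le(2r)^d=\mathbb EV^0$. Hence $V_n-V_n^0\to0$ under $\mathbf Q_0$, and by contiguity under $\mathbf Q_g$.

Passing from $\mathbf Q_g$ to $\mathbf P_g$ does not change the limit law of $V_n$, which is a multiple of a self-check. By Theorem 4 it does not change that of $V_n^0$ either. Under $\mathbf P_g$, therefore, $V\ge V^0$ and the two have the same law, which forces $V=V^0$. With (11),
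$$\int_{W_n}|\ell_n-\gamma_n|=V_n-V_n^0+2\int_{W_n}(\gamma_n-\ell_n)_+\to0 .$$

*Step 3: conclusion.* The prior is bounded and continuous, and $J\succ0$ controls the tails of $\gamma_n$. Letting $n\to\infty$ and then $r\to\infty$ gives
$$\int\Big|\frac{\pi(\theta_0+h/\sqrt n)}{\pi(\theta_0)}\,\ell_n(h)-\gamma_n(h)\Big|\,dh\to0$$
in $\mathbf P_g$-probability. The first term is proportional to the posterior density of $h$. The second is proportional to the density of $N(J_n^{-1}\Delta_n,J_n^{-1})$, and its integral is bounded away from zero. This proves convergence in total variation. The remaining claims follow from it and from $\Delta_n\Rightarrow N(Jg,J)$. ∎

### A.6 Proof of Theorem 6

Work along a subsequence with $J_n\to J$. As in Step 4 of Section A.4, (4) shows that $\sqrt n(\hat\theta_n-\theta_0)-h\Rightarrow\mathcal L_h$ also under $\mathbf Q_h$. By Theorems 4 and 5, the experiments $(\mathbf Q_h)$ are LAN with nonsingular information $J$.

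In a LAN sequence, the limit laws of any statistic are the laws of a randomized statistic in $\{N(h,J^{-1})\}$ (van der Vaart, 1998, Theorems 9.3 and 9.4). Parts (a) and (b) are the convolution and minimax theorems for that Gaussian experiment (ibid., Propositions 8.4 and 8.6). ∎

### A.7 Proof of Theorem 7

**Lemma 11.** *Under Assumption 2, let $\chi$ be a feasible function of one observation with $O(\log n)$ output bits. Let $\bar p$ and $\bar q$ be its mass functions under $P_{\theta_0}$ and $P_{\theta_0+h/\sqrt n}$, and put*
$$C_n=\sum\Big\{\bar p\log\frac{2\bar p}{\bar p+\bar q}+\bar q\log\frac{2\bar q}{\bar p+\bar q}\Big\}.$$
*Every subsequence has a further one along which, for some $v\ge0$, the log-likelihood ratio of $\bar q^{\,n}$ to $\bar p^{\,n}$ tends to $N(-v/2,v)$ under $\bar p^{\,n}$, and $4nC_n\to v$.*

*Proof.* A likelihood ratio test first checks whether some $\chi(X_i)$ has zero mass under either law. Otherwise it is a linear threshold function of the indicators $\mathbb I\{\chi(X_i)=y\}$. A threshold function of $k$ bits can be realized with integer weights of $O(k\log k)$ bits (Muroga et al., 1961). These tests are therefore feasible.

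Lemma 10 now gives (8) for the log-likelihood ratio under both measures. In particular, infinite summands occur with vanishing probability and may be replaced by zero. Step 1 of Section A.4 gives the normal limit.

It follows that $n(1-\sum\bar p^{1-\alpha}\bar q^{\alpha})\to\alpha(1-\alpha)v/2$ for $0<\alpha<1$. Using $\alpha=\frac14,\frac12,\frac34$,
$$n\sum(\bar p^{1/2}-\bar q^{1/2})^2\to\frac v4,\qquad n\sum(\bar p^{1/4}-\bar q^{1/4})^4\to8\cdot\frac{3v}{32}-6\cdot\frac v8=0 .$$
Write $\bar p=b(1+u)$ and $\bar q=b(1-u)$ with $|u|\le1$. The summand of $C_n$ and $(\bar p^{1/2}-\bar q^{1/2})^2$ both equal $b\{u^2+O(u^4)\}$. Also $(\bar p^{1/4}-\bar q^{1/4})^4$ is at least a constant times $bu^4$. Hence $nC_n\to v/4$. ∎

(a) Pass to subsequences along which $J_{n,c}\to J$ and Lemma 11 applies. Note that $C_n$ is the largest value of the objective in $G_n$ over all $[0,1]$-valued functions of $\chi$.

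For the first inequality, let $\chi$ be a discriminator that attains $G_n(h,n^{c-2})$, so that $G_n(h,n^{c-2})\le C_n$. Its likelihood ratio test has size $n^{c-1}+n^{O(1)}$, where the second exponent is absolute. This is at most $n^c$, so the test is matched. Its power difference tends to $\Psi(v)$, and by (4) this is at most $\lim\|\mathbf Q_h-\mathbf Q_0\|_{TV}=\Psi(h'Jh)$. Hence $v\le h'Jh$.

For the second inequality, take $\chi=(a_{j_0},a_{j_h})$. The test $\{\Lambda_n(h)>0\}$ depends only on the $\chi(X_i)$. If $h'Jh>0$, its power difference under the true laws tends to $\Psi(h'Jh)$ by Theorem 4. Hence $v\ge h'Jh$.

The value $C_n$ is attained by $D^*=\bar p/(\bar p+\bar q)$. For each value of $\chi$ there is a grid value $D\in\{1,\dots,n^2-1\}/n^2$ with
$$D\ge(1-3n^{-2})D^*,\qquad 1-D\ge(1-3n^{-2})(1-D^*).$$
This rounding loses $O(n^{-2})$. The classifier followed by a table with $B^2$ entries computes $D$ with $n^{c'}$ gates. Thus $4nG_n(h,n^{c'})\ge v-o(1)$.

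(b) Choose a diagonal subsequence along which $J_{n,c}\to J_c$ for every integer $c\ge c_0$. By (a),
$$\limsup_n4nG_n(h,n^{c-2})\le h'J_ch\le\liminf_n4nG_n(h,n^{c'}).$$
Letting $c\to\infty$ gives (1).

(c) Let $\mathcal I(h)$ be the common value in (1). By (a) and Theorem 4, $\mathcal I(h)\le h'Ih$, and
$$\liminf_n4nG_n(h,n^{c-2})\le\liminf_nh'J_{n,c}h\le\limsup_nh'J_{n,c}h\le\mathcal I(h).$$
The left side tends to $\mathcal I(h)$ as $c\to\infty$. So $\mathcal I$ is a pointwise limit of quadratic forms, say $\mathcal I(h)=h'I_*h$. Polarization gives the convergence of $J_{n,c}$.

Every limit point $J$ of $J_{n,c}$ satisfies $J\preceq I_*$, and $J\succ0$ for large $c$ by Theorem 5. Given a feasible estimator, apply Theorem 6 with large $c$. A draw from $N(h,J^{-1})$ is a draw from $N(h,I_*^{-1})$ plus independent $N(0,J^{-1}-I_*^{-1})$ noise. The representation therefore holds with $I_*$, and so do its two consequences. ∎

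### A.8 Proof of Corollary 8

Differentiability in quadratic mean gives LAN, and hence Assumption 2. Let $\dot\ell$ be the score and $\Gamma_n=n^{-1/2}\sum_i\dot\ell(X_i)$. Let $J$ be a limit point of $J_n$, so that $0\prec J\preceq I$.

Let $\phi$ be a rational-valued function of finitely many bits, with positive variance under $P_{\theta_0}$. The statistic $\sum_i\phi(X_i)$ has size $O(n\log n)$ and is matched. By the third lemma, a threshold test based on it has limiting power difference $\Psi\big(\operatorname{Cov}(\phi,h'\dot\ell)^2/\operatorname{Var}\phi\big)$. By (4) this is at most $\Psi(h'Jh)$. Such functions $\phi$ are dense in $L^2(P_{\theta_0})$, so $h'Ih\le h'Jh$. Hence $J=I$.

Let $(\Delta,\Gamma)$ be a joint limit of $(\Delta_n,\Gamma_n)$ under $\mathbf P_0$. By the third lemma and Theorem 4,
$$\mathbb E\big[(\Delta-\Gamma)e^{h'\Gamma-h'Ih/2}\big]=Ih-Ih=0\quad\text{for all }h.$$
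Completeness of the normal family gives $\mathbb E(\Delta\mid\Gamma)=\Gamma$. Both vectors have covariance $I$, so $\Delta=\Gamma$.

Assumption 3 supplies uniformly consistent tests. The classical Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) then shows that the exact posterior approaches $N(\theta_0+I^{-1}\Gamma_n/\sqrt n,(nI)^{-1})$ in total variation. By Theorem 5, so does $\hat\Pi(\cdot\mid\mathbf X)$. ∎
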